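# Dense Hebbian neural networks: the exact pressure of supervised learning on structured datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $N$ binary neurons with interactions of even order $P\ge4$, trained by the supervised Hebb rule on $K$ classes of examples. Agliari et al. computed their quenched pressure at $K\propto N^{P-1}$ for independent pixels, assuming replica symmetry and a single condensed class. We remove all three restrictions: a class may be any centred, stationary, weakly dependent random field on $\mathbb Z^d$. Structure changes the scale of the high-load regime. The pressure stays bounded exactly when $K=O(N^b)$, for an explicit exponent $b$ determined by the non-vanishing cumulants of the data. Any pair correlation gives $b=P/2$, pairwise independent pixels can give intermediate exponents, and centring the synaptic tensor always restores $b=P-1$. For both rules, at every temperature and every finite load $K/N^b$, we prove that the pressure converges to a variational formula of Parisi type in which the one-body problem is replaced by a lattice model.

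## 1. Introduction

Dense associative networks couple their neurons in groups of $P>2$. With Hebbian couplings they store of the order of $N^{P-1}$ independent random patterns on $N$ neurons [2–4], against the order $N$ of the pairwise Hopfield model. Statistical mechanics describes them through the quenched pressure, from which one obtains the phase diagram in terms of load, temperature and dataset quality.

Agliari et al. [1] extended this description from storage to supervised learning, where the network sees only labelled noisy examples of each archetype. Their main result [1, Proposition 1] is an expression for the pressure at $K\propto N^{P-1}$. It assumes replica symmetry (RS), treats a single class as signal, and requires independent pixels. Structured data are studied there only numerically. One step of replica symmetry breaking was added in [5], again as an ansatz, and biased patterns were treated at the RS level in [6].

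On the rigorous side, Bovier and Niederhauser [7] established a spin-glass transition for dense networks with independent pixels. For $P=2$ and independent pixels the limit pressure has recently been shown to exist [8] and has been identified [9, 10]. For spatially correlated patterns, Löwe [11] proved storage bounds at $P=2$, and De Marzo and Iannelli [12] gave a signal-to-noise analysis for $P=2$ and for odd $P$. We know of no earlier formula for the high-load pressure of a dense network with dependent pixels.

Here we prove such a formula, with no assumption on the order parameters. Dependence between pixels has two effects.

(i) The synaptic tensor acquires a mean, whose energy grows linearly in $K$. For the rule of [1], this moves the high-load regime to $K\propto N^b$ with $P/2\le b\le P-1$. We determine $b$ for every dataset in our class. The effect is invisible at $P=2$, where $P/2=P-1$.

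(ii) If the mean is subtracted, the scale $N^{P-1}$ returns. The noise is then a mixture of spin glasses of orders $P,P-2,\dots,2$, with weights that depend on the neural configuration.

The proof separates finitely many condensed classes from the rest, replaces the rest by a Gaussian process, and approximates the resulting lattice problem by vector spin glasses. Separating large overlaps is a classical device [4], and finitely many retained patterns appear for $P=2$ in [8]. The Gaussian replacement is Lindeberg's method, used for spin glasses in [13, 14]. For vector spins we quote the Parisi formula of Chen and Issa [15]. Spin glasses with an added short-range interaction were considered in [16].

Section 2 defines the model and Section 3 states the results. Section 4 applies them to specific datasets and Section 5 concludes. The proofs are in the Appendices.

## 2. Dense Hebbian neural network with structured datasets

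The even integer $P\ge4$, the dimension $d$ and the number $M$ of examples per class are fixed. The neurons $\sigma\in\{-1,1\}^\Lambda$ occupy a cube $\Lambda\subset\mathbb Z^d$ with $N$ sites. A starred sum $\sum^*$ runs over ordered tuples of distinct sites.

**Definition 1.** A *class* is a stationary random field $\chi_x=(\xi_x,\eta^1_x,\dots,\eta^M_x)\in\{-1,1\}^{M+1}$, $x\in\mathbb Z^d$, made of an archetype and $M$ examples. Its normalized mean is
$$\phi_x=\frac1{M\sqrt{\mathcal R}}\sum_{a=1}^M\eta_x^a,\qquad \mathcal R=\mathbb E\Big(\frac1M\sum_{a=1}^M\eta^a_0\Big)^2 .$$
We suppose $\mathcal R>0$ and $\mathbb E\phi_0=0$. The *dataset* consists of $K$ independent copies $\chi^1,\dots,\chi^K$. We write $c(x)=\mathbb E\phi_0\phi_x$, and $\kappa(x_1,\dots,x_j)$ for the joint cumulant of $\phi_{x_1},\dots,\phi_{x_j}$.

**Assumption 1** *(weak dependence).*

(a) $\Gamma:=\max_{2\le j\le2P}\sum_{x_2,\dots,x_j\in\mathbb Z^d}|\kappa(0,x_2,\dots,x_j)|<\infty$.

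(b) For every cube $B$ there is a constant $\Gamma_B$ with the following property. If $f_x=f(\chi|_{x+B})$ with $|f|\le1$, and $v:\mathbb Z^d\to\mathbb R$ has finite support, then
$$\mathbb E\exp\sum_xv_x(f_x-\mathbb Ef_x)\le\exp\Big(\Gamma_B\sum_xv_x^2\Big).$$

This assumption is in force throughout. Section 4 verifies it for all fields with a finite range of dependence and for Markov archetypes. In particular it covers the *structureless* datasets of [1]. There the $\xi_x$ are independent uniform signs, and each $\eta^a_x$ equals $\xi_x$ with probability $(1+r)/2$, independently, with $r\in(0,1)$.

**Definition 2.** The *plain* and *centred* synaptic tensors are
$$J^{\rm plain}_{x_1\dots x_P}=\sum_{\mu=1}^K\phi^\mu_{x_1}\cdots\phi^\mu_{x_P},\qquad J^{\rm centred}=J^{\rm plain}-\mathbb EJ^{\rm plain}.$$
For either tensor, and for $\beta>0$ and $h\in\mathbb R$, the Hamiltonian, partition function and quenched pressure are
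$$\mathcal H(\sigma)=-\frac1{2N^{P-1}}\sum^*_{x_1,\dots,x_P\in\Lambda}J_{x_1\dots x_P}\sigma_{x_1}\cdots\sigma_{x_P},$$
$$\mathcal Z_N=\sum_\sigma\exp\Big(-\beta\mathcal H(\sigma)+h\sum_{x\in\Lambda}\xi^1_x\sigma_x\Big),\qquad\mathcal A_N=\frac1N\mathbb E\ln\mathcal Z_N .$$

**Remark 1.** The plain rule is that of [1]. For structureless datasets the two rules coincide, because $\mathbb EJ^{\rm plain}$ vanishes at distinct sites. The centred rule is in the spirit of the covariance rules used for biased patterns [17].

**Definition 3.** An integer $j\in\{2,\dots,P\}$ is *active* if $\kappa(x_1,\dots,x_j)\neq0$ for some distinct sites. A partition of $\{1,\dots,P\}$ is *admissible* if all its parts have active sizes. Let $\nu$ be the largest number of parts of an admissible partition, with $\nu=0$ if there is none. For $t=(t_2,\dots,t_P)$ put
$$U(t)=\sum_{\pi\text{ admissible},\ |\pi|=\nu}\ \prod_{I\in\pi}t_{|I|}.$$
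The *load exponent* is
$$b=P-\max\{\nu,1\}\ \ \text{(plain rule)},\qquad b=P-1\ \ \text{(centred rule)}. \tag{1}$$
When $K/N^b\to\alpha\in[0,\infty)$, we set $\gamma=\lim P!K/(2N^{P-1})$, as in [1]. We also set $u=\alpha$ for the plain rule with $\nu\ge1$, and $u=0$ otherwise.

If $c(x)\ne0$ for some $x\neq0$, then $\nu=P/2$ and $U=(P-1)!!\,t_2^{P/2}$.

**Definition 4.** The order parameters on a cube $B$ are
$$m=\frac1{|B|}\sum_{x\in B}\xi^1_x\sigma_x,\qquad n_\mu=\frac1{|B|}\sum_{x\in B}\phi^\mu_x\sigma_x,$$
$$t_j=\frac1{|B|}\sum^*_{x_1,\dots,x_j\in B}\kappa(x_1,\dots,x_j)\sigma_{x_1}\cdots\sigma_{x_j},\qquad R(\sigma,\sigma')=\frac{\sigma\cdot C_B\sigma'}{|B|},$$
where $C_B=(c(x-y))_{x,y\in B}$. For $k\ge1$ let $w_B(\sigma)=(m,n_1,\dots,n_k,t_2,\dots,t_P)$. This vector lies in
$$\mathcal W_k=\{|m|\le1,\ |n_\mu|\le\mathcal R^{-1/2},\ |t_j|\le\Gamma\}\subset\mathbb R^{k+P}.$$
When no cube is indicated, $B=\Lambda$.

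The new parameters $t_j$ measure how far a configuration reproduces the local texture shared by all classes. Note that $R(\sigma,\sigma)=1+t_2(\sigma)$ and $|R|\le\bar c:=\sum_x|c(x)|$.

## 3. Analytical findings

We first define the trial functional. For $|\tau|\le\Gamma$ let
$$g_\tau(q)=\frac{\beta^2\gamma}2\sum_{i=0}^{P/2-1}D_i\,\tau^{2i}q^{P-2i},\qquad D_i=\frac{P!}{(P-2i)!\,4^i\,(i!)^2}, \tag{2}$$
and $\theta_\tau(q)=qg_\tau'(q)-g_\tau(q)$.

**Definition 5.** A *path* $q$ is a step function equal to $q_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{\ell+1}=1$ and $0\le q_0\le\dots\le q_\ell\le\bar c$. Put $q_{-1}=0$. Let $z_0,\dots,z_\ell\in\mathbb R^B$ be centred Gaussian vectors with covariances $(g'_\tau(q_l)-g'_\tau(q_{l-1}))C_B$, independent of each other and of the dataset. For $\lambda\in\mathbb R^{k+P}$ define
$$\Psi_\ell=\ln\sum_{\sigma\in\{-1,1\}^B}\exp\Big(\sum_{l=0}^\ell z_l\cdot\sigma-\frac12g_\tau'(q_\ell)\,\sigma\cdot C_B\sigma+|B|\,\lambda\cdot w_B(\sigma)\Big),$$
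$$\Psi_{l-1}=\frac1{\zeta_l}\ln\mathbb E_{z_l}e^{\zeta_l\Psi_l},\qquad l=\ell,\dots,1, \tag{3}$$
and
$$\mathcal P_{\tau,B}(q,\lambda)=\frac{\mathbb E\Psi_0}{|B|}+\frac12\int_0^1\theta_\tau(q(v))\,dv,\qquad\mathcal P_\tau=\lim_{|B|\to\infty}\mathcal P_{\tau,B}.$$

Lemma 4 shows that this limit exists and bounds the finite-volume error.

### 3.1 High-load regime

**Theorem 1** *(high-load regime).* Consider either rule, and let $K\to\infty$ with $K/N^b\to\alpha\in[0,\infty)$. For every $\beta>0$ and $h\in\mathbb R$, both $\mathcal A_N$ and, almost surely, $N^{-1}\ln\mathcal Z_N$ converge to $\mathcal A=\sup_{k\ge1}\mathcal A^{(k)}$, where
$$\mathcal A^{(k)}=\sup_{w\in\mathcal W_k}\ \inf_{\lambda,q}\Big\{hm+\frac\beta2\sum_{\mu=1}^kn_\mu^P+\frac{\beta u}2U(t)+\frac12g_{t_2}(1+t_2)+\mathcal P_{t_2}(q,\lambda)-\lambda\cdot w\Big\}. \tag{4}$$
Moreover $0\le\mathcal A-\mathcal A^{(k)}\le C\beta k^{1-P/2}$, where $C$ depends only on $P$ and on the law of a class.

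The proof is in Appendix A. By convexity in $h$, the mean Mattis magnetization converges to $\partial_h\mathcal A$ wherever this derivative exists.

### 3.2 Low-load regime and uncorrelated pixels

In two cases the lattice model reduces to a single site.

**Corollary 1.** In the setting of Theorem 1, suppose either that $\alpha=0$, or that $u=0$ and $c(x)=0$ for all $x\ne0$. Then
$$\mathcal A=\sup_k\sup_{\bar n\in\mathbb R^k}\inf_q\Big\{\mathbb E\Psi_0-\frac\beta2(P-1)\sum_{\mu=1}^k\bar n_\mu^P+\frac{\beta^2\gamma}4\Big(1-Pq_\ell^{P-1}+(P-1)\int_0^1q^P\Big)\Big\}. \tag{5}$$
Here the recursion (3) starts from
$$\Psi_\ell=\ln2\cosh\Big(h\xi^1_0+\frac{\beta P}2\sum_{\mu=1}^k\bar n_\mu^{P-1}\phi_0^\mu+\sum_{l=0}^\ell z_l\Big),$$
and the $z_l$ are scalar, with variances $\frac12\beta^2\gamma P(q_l^{P-1}-q_{l-1}^{P-1})$.

**Remark 2.** Take a structureless dataset, $k=1$ and a constant path. The bracket in (5) is then the RS expression of [1, Proposition 1], with $\beta$, $h$ and $\bar n_1$ in place of their $\beta'$, $J$ and $\sqrt{1+\rho}\,\bar n$, where $\rho=(1-r^2)/(Mr^2)$.

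The restriction to $k=1$ can fail even for these datasets. Let $h=0$ and let $M$ be even, so that $p_0=\mathbb P(\phi_0=0)>0$. Put $e_0=\mathbb E|\phi_0|$. A configuration that follows the sign of $\phi^1$ where $\phi^1\neq0$, and the sign of $\phi^2$ elsewhere, has $(n_1,n_2)\to(e_0,p_0e_0)$. The other classes contribute zero mean energy to it, so $\mathcal A\ge\frac\beta2e_0^P(1+p_0^P)$. On the other hand, $\ln2\cosh y\le\ln2+|y|$ bounds the RS expression, for all $\bar n_1$ and $q\in[0,1]$, by
$$\ln2+\tfrac\beta2e_0^P+\beta\sqrt{\gamma P/2}+\beta^2\gamma/4 .$$
This is smaller than $\mathcal A$ if $\beta$ is large and then $\gamma$ is small.

### 3.3 Beyond the high-load regime

The exponent (1) is sharp.

**Theorem 2** *(critical exponent).* Fix $\beta>0$ and $h\in\mathbb R$.

(i) For either rule, $\mathcal A_N$ is bounded if and only if $K=O(N^b)$.

(ii) Consider the plain rule with $\nu\ge1$, and let $K/N^b\to\infty$ with $K$ polynomially bounded in $N$. Then, in probability,
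$$\max_\sigma\Big|\frac{2\mathcal H(\sigma)}{KN^{1-b}}+U(t(\sigma))\Big|\to0 .$$
Hence, for every $\varepsilon>0$, the Gibbs measure concentrates on the deterministic set where $U(t(\sigma))\ge\max_{\sigma'}U(t(\sigma'))-\varepsilon$.

This has consequences for retrieval. Let $\Omega_\varepsilon$ be the Gibbs probability that $\max_{\mu\le K}|n_\mu|\ge\varepsilon$.

**Corollary 2.** Let $h=0$.

(i) For either rule, if $\beta(\mathbb E|\phi_0|)^P>2\ln2$, there are $\alpha_0,\varepsilon>0$ such that $\Omega_\varepsilon\to1$ in probability whenever $K\le\alpha_0N^b$.

(ii) Suppose $c\ge0$ everywhere and $c>0$ at the nearest neighbours of the origin. For the plain rule, with $K/N^{P/2}\to\infty$ and $K$ polynomially bounded, $\Omega_\varepsilon\to0$ in probability for all $\beta,\varepsilon>0$.

Theorem 2 and both corollaries are proved in Appendix C.

## 4. Application to structured datasets

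### 4.1 Finite range of dependence

Suppose that the restrictions of $\chi$ to sets more than a fixed distance apart are independent. An example is an archetype obtained by thresholding a local filter of white noise, with examples corrupted in local patches. Assumption 1(a) holds because the sums have finitely many non-zero terms. For (b), split $\mathbb Z^d$ into finitely many cosets of a sublattice, on each of which the $f_x$ are independent, and apply the inequalities of Hölder and Hoeffding.

Such datasets produce intermediate exponents. Let $d=1$ and let $j\ge2$ divide $P$. Mark each site independently with probability $1/2$. Call $\{x,\dots,x+j-1\}$ a *word* if $x$ is its only marked site. Words are disjoint. Draw the $\xi_x$ as independent uniform signs, except that the last sign of each word is the product of the others. Generate the examples by independent flips with quality $r>0$.

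Moments of $\phi$ at distinct sites vanish unless their order is a multiple of $j$, so the same holds for cumulants. The cumulant of $j$ consecutive sites is $2^{-j}(r/\sqrt{\mathcal R})^j\ne0$. Thus $\nu=P/j$, and the plain rule has
$$b=P-P/j .$$
For $P=12$ this gives $b=6,8,9,10,11$. When $j\ge3$ the pixels are pairwise independent, so the covariance of the data does not determine $b$.

### 4.2 Markov archetypes and comparison between the two rules

Let $d=1$, let $\xi$ be the stationary chain that changes sign with probability $p\in(0,1/2)$, and generate the examples by independent flips. Then $c(x)=(1-2p)^{|x|}/(1+\rho)$ for $x\ne0$.

At each step the chain forgets its past with probability $2p$. A tuple of sites with largest gap $L$ therefore has a law within $(1-2p)^L$, in total variation, of a law under which the two sides of the gap are independent. Its cumulant is $O((1-2p)^L)$, which gives (a). For (b), reveal $\chi$ from left to right. The martingale increment of $\sum_xv_xf_x$ at $y$ is at most $\sum_x|v_x|a(x-y)$ for a summable function $a$, and the inequalities of Azuma and Young conclude.

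For $P=4$ the two rules compare as follows.

| Rule | High-load scale | Texture term in (4) | $g_\tau(q)$ |
|---|---|---|---|
| plain | $N^2$ | $\frac32\beta\alpha\,t_2^2$ | $0$ |
| centred | $N^3$ | $0$ | $\frac12\beta^2\gamma\,(q^4+3\tau^2q^2)$ |

By Corollary 2, at low temperature the centred network retrieves with $\alpha_0N^3$ classes. The plain network loses equilibrium retrieval once $K\gg N^2$, however close $p$ is to $1/2$.

## 5. Conclusion and outlooks

For weakly dependent stationary data, the high-load regime of a dense supervised network takes one of three forms.

1. For the plain rule with $\nu\ge2$, it occurs at $K\propto N^{P-\nu}$. There is no spin-glass term, and the classes compete with the texture energy $U$.
2. For the plain rule with $\nu\le1$, it occurs at $K\propto N^{P-1}$. The noise is a pure $P$-spin glass, together with a summable $P$-body lattice interaction if $\nu=1$.
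3. For the centred rule, it occurs at $K\propto N^{P-1}$, and the noise is the mixture (2).

Formula (4) covers all three. We have not determined when its optimal path is constant. Loss of retrieval beyond $N^b$ is proved only for positively correlated data, since in general the maximizers of $U$ may be highly degenerate. Data with long-range correlations are outside Assumption 1. Finally, the centred rule uses population moments, and it would be useful to know how accurately these must be estimated.

# Appendices

Constants $C,\delta>0$ do not depend on $N$ or $\sigma$. Error terms are uniform in the configurations.

## A. Proof of Theorem 1

Put
$$Y_\mu(\sigma)=N^{-P/2}\sum^*_{x_1,\dots,x_P\in\Lambda}\ \prod_{i=1}^P\phi^\mu_{x_i}\sigma_{x_i},\qquad G_\mu=\sqrt N\,n_\mu ,$$
so that the plain Hamiltonian is $-\frac12N^{1-P/2}\sum_\mu Y_\mu$. The following lemma is proved in Appendix B.

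**Lemma 1.** If $\nu=0$, then $\mathbb EY_\mu=0$. Otherwise $\mathbb EY_\mu(\sigma)=N^{\nu-P/2}\,[U(t(\sigma))+O(1/N)]$. In all cases
$$\operatorname{Cov}(Y_\mu(\sigma),Y_\mu(\sigma'))=P!\,\mathcal K(\sigma,\sigma')+O(1/N),$$
$$\mathcal K(\sigma,\sigma')=\sum_{i=0}^{P/2-1}D_i\,[t_2(\sigma)t_2(\sigma')]^i\,R(\sigma,\sigma')^{P-2i}.$$

### A.1 Separation of the condensed classes

Let $T=N^{1/(4P)}$ and $\mathcal L(\sigma)=\{\mu:|G_\mu(\sigma)|>T\}$. Define
$$Y^<_\mu=Y_\mu\mathbf 1_{|G_\mu|\le T},\qquad X_\mu=\tfrac12N^{1-P/2}(Y_\mu^<-\mathbb EY_\mu^<).$$

**Lemma 2.** Let $K$ be polynomially bounded. For large $N$, with probability at least $1-2e^{-N}$, the following hold for all $\sigma$:
$$\sum_{\mu\in\mathcal L(\sigma)}n_\mu^2\le C_0, \tag{6}$$
$$-\mathcal H=-\mathbb E\mathcal H+\sum_{\mu=1}^KX_\mu+\frac N2\sum_{\mu\in\mathcal L(\sigma)}n_\mu^P+o(N), \tag{7}$$
$$\Big|\sum_{\mu=1}^KX_\mu\Big|\le CN\Big(\sqrt{K/N^{P-1}}+N^{-3/4}\Big). \tag{8}$$
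The constant $C_0$ depends only on the law of a class.

*Proof.* By inclusion–exclusion, $N^{P/2}Y_\mu$ is a fixed linear combination of products $\prod_{I\in\pi}\sum_x(\phi_x^\mu\sigma_x)^{|I|}$, indexed by the partitions $\pi$ of $\{1,\dots,P\}$. The partition into singletons has coefficient one, and every other partition has at most $P-2$ singletons. A part with $|I|\ge2$ contributes at most $CN\le CN^{|I|/2}$. Hence
$$|Y_\mu-G_\mu^P|\le C(1+|G_\mu|)^{P-2}. \tag{9}$$

By Assumption 1(b), there is $s_0>0$ such that $\mathbb Ee^{2s_0G_\mu^2}\le2$ for all $N$ and $\sigma$. So $Y_\mu$ has bounded moments of every order, and truncation changes its mean and covariance by less than any power of $1/N$. Also
$$|X_\mu|\le CN^{5/4-P/2}\le CN^{-3/4},\qquad\mathbb E|X_\mu|^j\le CN^{j(1-P/2)}\quad(j=2,3). \tag{10}$$

For fixed $\sigma$ and large $N$, independence of the classes gives
$$\mathbb E\exp\Big(s_0\sum_{\mu\in\mathcal L(\sigma)}G_\mu^2\Big)\le\big(1+2e^{-s_0T^2}\big)^K\le2 .$$
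With $C_0=2/s_0$, Markov's inequality and a union bound show that (6) fails with probability at most $2^{N+1}e^{-2N}\le e^{-N}$.

For $\mu\in\mathcal L(\sigma)$, (9) gives $N^{1-P/2}Y_\mu=Nn_\mu^P(1+O(T^{-2}))$. Since (6) implies $\sum_{\mathcal L(\sigma)}n_\mu^P\le C$, (7) follows.

Finally, by (10) and Bernstein's inequality, (8) fails for a given $\sigma$ with probability at most $2e^{-2N}$. A union bound completes the proof. ∎

### A.2 Gaussian replacement

We recall Gaussian interpolation. Let $V_1,V_0$ be independent centred Gaussian processes whose covariances differ by $N\Delta(\sigma,\sigma')$, and put $V_s=\sqrt s\,V_1+\sqrt{1-s}\,V_0$. For deterministic $f$, integration by parts gives
$$\frac d{ds}\frac1N\mathbb E\ln\sum_\sigma e^{V_s+f}=\frac12\mathbb E\langle\Delta(\sigma,\sigma)-\Delta(\sigma,\sigma')\rangle_s , \tag{11}$$
where $\sigma,\sigma'$ are independent samples from the Gibbs measure. In particular, the two pressures differ by at most $\max|\Delta|$.

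For the rest of Appendix A we take $K$ as in Theorem 1, so $K\le CN^{P-1}$. The kernel $\mathcal K$ is positive semidefinite because $R$ is. Let $W$ be a centred Gaussian process, independent of the dataset, with covariance $\frac12N\beta^2\gamma\,\mathcal K$.

**Lemma 3.** Fix $k$ and $\varepsilon>0$. For large $N$, uniformly over sets $S$ of $k$ classes and deterministic functions $f$,
$$\mathbb P\Big(\Big|\ln\sum_\sigma e^{\beta\sum_{\mu\notin S}X_\mu+f}-\mathbb E\ln\sum_\sigma e^{W+f}\Big|>\varepsilon N\Big)\le2e^{-\delta\varepsilon^2\sqrt N}.$$

*Proof.* Replace the processes $\beta X_\mu$, one at a time, by independent centred Gaussian processes with the same covariance. At a given step, let $\langle\cdot\rangle$ be the Gibbs average generated by all the other terms, and let $X$ be either version of the term being replaced.

Expand $s\mapsto\ln\langle e^{sX}\rangle$ to second order at $0$. The expectations of the first two derivatives are the same for both versions. On $[0,1]$ the third derivative is bounded in absolute value by
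$$8\,\frac{\langle|X|^3e^{sX}\rangle}{\langle e^{sX}\rangle}\le8\,\langle|X|^3e^{|X|}\rangle\,\langle e^{|X|}\rangle ,$$
where we used Jensen's inequality. Since $X$ is independent of $\langle\cdot\rangle$, the expectation of the right side is at most
$$8\max_{\sigma,\sigma'}\mathbb E\big[|X(\sigma)|^3e^{|X(\sigma)|+|X(\sigma')|}\big]\le CN^{3-3P/2}$$
for both versions, by (10). The total change in the pressure is $O(KN^{2-3P/2})=O(N^{1-P/2})$.

By Lemma 1, the resulting Gaussian process has covariance within $o(N)$ of that of $W$. By (11), the two pressures differ by $o(1)$.

Changing one class changes the random logarithm by at most $CN^{5/4-P/2}$. The squares of these bounds sum to at most $CN^{3/2}$, and McDiarmid's inequality concludes. ∎

### A.3 The Gaussian lattice model

We use the following result. It is [15, Theorem 1.2 and Proposition 2.1] with $t=1/2$ and $q=0$ in the notation there, after reversing the sign of the free energy and rescaling the spins.

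**Theorem (Chen–Issa).** Let $s=(s_1,\dots,s_n)$ with $s_i\in\{-1,1\}^B$. Let $y_i$ be i.i.d. random vectors and $\omega$ a bounded measurable vector-valued function. Let $\Xi$ be a convex polynomial on $\mathbb R^{B\times B}$, and let $V$ be a centred Gaussian process on $(\mathbb R^B)^n$, independent of the $y_i$, with covariance $n\,\Xi(n^{-1}\sum_is_is_i'^{\top})$. For a bounded increasing right-continuous path $p$ of positive semidefinite matrices, set
$$\mathcal Q(p,x)=\mathbb E\ln\int\sum_{s_1}e^{z(a)\cdot s_1-\frac12s_1\cdot\nabla\Xi(p(1))s_1+x\cdot\omega(s_1,y_1)}\,d\mathfrak R(a)+\frac12\int_0^1\big[p\cdot\nabla\Xi(p)-\Xi(p)\big].$$
Here $\mathfrak R$ is the Ruelle cascade whose overlap $a\wedge a'$ is uniform on $[0,1]$, and $z$ is centred Gaussian with covariance $\nabla\Xi(p(a\wedge a'))$. Then, for continuous $G$,
$$\lim_{n\to\infty}\frac1n\mathbb E\ln\sum_se^{V(s)-\frac12\operatorname{Var}V(s)+nG(\frac1n\sum_i\omega(s_i,y_i))}=\sup_w\inf_{x,p}\{G(w)+\mathcal Q(p,x)-x\cdot w\}.$$
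For $G(w)=x\cdot w$, the limit equals $\inf_p\mathcal Q(p,x)$.

We also need two standard facts on cascades [18, Chapter 2; 19]. First, for step paths the cascade integral is computed by the recursion (3). Second, replacing the covariance path $A$ of $z$ by $A'$, together with its variance correction, changes the first term of $\mathcal Q$ by at most
$$\frac12\int_0^1\max_{s_1,s_1'}\big|s_1\cdot(A(v)-A'(v))s_1'\big|\,dv. \tag{12}$$
Indeed, in (11) the variance correction cancels the diagonal term, and $a\wedge a'$ remains uniform under the averaged Gibbs measure.

Fix a cube $B$. Place $N'$ disjoint translates of it, called *blocks*, in $\Lambda$, leaving $o(N)$ sites uncovered. Let $w^B$ and $R^B$ be the averages over the blocks of the corresponding block quantities. Then
$$|w-w^B|+|R-R^B|\le C\varepsilon_B+o(1), \tag{13}$$
where
$$\varepsilon_B=\max_{2\le j\le P}\frac1{|B|}\sum_{x_1\in B}\ \sum_{(x_2,\dots,x_j)\notin B^{j-1}}|\kappa(x_1,\dots,x_j)|.$$
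We have $\varepsilon_B\to0$ as $|B|\to\infty$. Tuples of bounded diameter contribute only when $x_1$ is near the boundary, and the others form the tail of a convergent series.

**Lemma 4.** The limit $\mathcal P_\tau$ exists. Uniformly in $q$, $\lambda$ and $|\tau|,|\tau'|\le\Gamma$,
$$|\mathcal P_\tau-\mathcal P_{\tau,B}|\le C\varepsilon_B(1+|\lambda|),\qquad|\mathcal P_\tau-\mathcal P_{\tau'}|\le C|\tau-\tau'|.$$

*Proof.* In $\mathcal P_{\tau,\Lambda}$, keep only the entries of $C_\Lambda$ that join two sites of the same block, and replace $Nw$ by $N'|B|w^B$. By (12) and (13), the error is at most $(C\varepsilon_B+o(1))(1+|\lambda|)$.

Given the dataset, the Gaussian fields of different blocks are now independent. So $\Psi_0$ is a sum of block terms, plus $o(N)$ from the uncovered sites. By stationarity all block terms have the same expectation. Therefore
$$|\mathcal P_{\tau,\Lambda}-\mathcal P_{\tau,B}|\le(C\varepsilon_B+o(1))(1+|\lambda|).$$
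This proves convergence and the first bound. The second bound follows from (12), since $|g'_\tau-g'_{\tau'}|+|\theta_\tau-\theta_{\tau'}|\le C|\tau-\tau'|$ on $[0,\bar c]$. ∎

Define
$$\Phi_\tau(\lambda)=\inf_q\mathcal P_\tau(q,\lambda),\qquad\mathcal S_\tau(w)=\tfrac12g_\tau(1+t_2)+\inf_\lambda\{\Phi_\tau(\lambda)-\lambda\cdot w\},$$
and define $\Phi_{\tau,B}$ and $\mathcal S_{\tau,B}$ likewise. Since $\Phi_\tau(\lambda)\le\Phi_\tau(0)+\max_{w\in\mathcal W_k}\lambda\cdot w$, we have $\mathcal S_\tau=-\infty$ outside $\mathcal W_k$. The same holds for $\mathcal S_{\tau,B}$.

For a centred Gaussian process $V$ and a continuous function $F$ on $\mathbb R^{k+P}$, put
$$\mathcal G(V,F)=\frac1N\mathbb E_V\ln\sum_\sigma e^{V(\sigma)+NF(w(\sigma))}.$$
This is a function of the first $k$ classes. We say that it *converges exponentially* if, for each $\varepsilon>0$, the probability of an $\varepsilon$-deviation from the limit is exponentially small in $N$.

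**Lemma 5.** $\mathcal G(W,F)$ converges exponentially to $\sup_{w\in\mathcal W_k}\{F(w)+\mathcal S_{t_2}(w)\}$.

*Proof.* Let $W^\tau$ be centred Gaussian with covariance $Ng_\tau(R(\sigma,\sigma'))$. We first treat $W^\tau$, and then let $\tau$ follow the configuration.

*Step 1: the block model.* Consider the spins in the blocks, with Gaussian covariance $N'|B|\,g_\tau(R^B)$ and additional term $N'|B|\,F(w^B)$. Let $y_i$ be the restriction of the first $k$ classes to block $i$. It takes finitely many values.

Suppose first that the $y_i$ are replaced by i.i.d. copies. Apply the Chen–Issa theorem with
$$\Xi(A)=|B|\,g_\tau\Big(\frac{C_B\cdot A}{|B|}\Big),\quad\omega=w_B,\quad G=|B|\Big(F+\frac12g_\tau(1+t_2)\Big),\quad x=|B|\lambda .$$
The function $\Xi$ is convex because $g_\tau$ is an even polynomial with non-negative coefficients. With $q=C_B\cdot p/|B|$ we have
$$\nabla\Xi(p)=g'_\tau(q)\,C_B,\qquad p\cdot\nabla\Xi(p)-\Xi(p)=|B|\,\theta_\tau(q).$$
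Thus only the non-negative increasing scalar path $q$ matters. Every such bounded path arises, by taking $p=q\,\mathrm{Id}$.

By (12), step paths suffice. Replacing $q$ by $\tilde q=\min\{q,\bar c\}$ raises the first term of $\mathcal P_{\tau,B}$ by at most $\frac{\bar c}2\int[g_\tau'(q)-g'_\tau(\tilde q)]$. It lowers the second term by at least as much, since $\theta_\tau'(q)=qg_\tau''(q)$. So the paths of Definition 5 suffice.

The mean pressure per site therefore tends to $\sup_w\{F+\mathcal S_{\tau,B}\}$. The linear case of the theorem also shows that $\Phi_{\tau,B}$ is a limit of convex functions, hence convex.

We now return to the actual, dependent $y_i$. After averaging over the Gaussian process, the block pressure is invariant under permutations of the blocks. It is thus a function of the empirical law of the $y_i$. If two empirical laws are within $\varepsilon$ in total variation, the arrays can be permuted to differ in at most $\varepsilon N'$ blocks, which changes $w^B$ by at most $C\varepsilon$. This function therefore has a modulus of continuity independent of $N$. By comparison with the i.i.d. case, it suffices to show that the empirical law converges exponentially to the law of $y_1$.

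Write the indicator that $y_i$ takes a given value as $\prod_{\mu\le k}I_i^\mu$, with one factor per class, and let $p_\mu=\mathbb EI_i^\mu$. Then
$$\prod_\mu I_i^\mu-\prod_\mu p_\mu=\sum_\mu\Big(\prod_{\mu'<\mu}p_{\mu'}\prod_{\mu'>\mu}I_i^{\mu'}\Big)(I_i^\mu-p_\mu).$$
The weights in brackets lie in $[0,1]$ and are independent of class $\mu$. Applying Assumption 1(b) conditionally on them gives the required convergence.

*Step 2: removing the blocks.* By (11), (13) and the uniform continuity of $F$ on $\mathcal W_k$, the difference between $\mathcal G(W^\tau,F)$ and the block pressure vanishes as $N\to\infty$ and then $|B|\to\infty$. This holds uniformly in the dataset.

By Lemma 4, $\Phi_\tau$ is convex and $|\Phi_\tau-\Phi_{\tau,B}|\le\epsilon(1+|\lambda|)$ with $\epsilon=C\varepsilon_B$. For a finite convex function $\Phi$, the minimax theorem gives
$$\inf_\lambda\{\Phi(\lambda)+\epsilon|\lambda|-\lambda\cdot w\}=\max_{|w'-w|\le\epsilon}\ \inf_\lambda\{\Phi(\lambda)-\lambda\cdot w'\}.$$
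Apply this to both functions and use uniform continuity on $\mathcal W_k$. It follows that $\sup_w\{F+\mathcal S_{\tau,B}\}\to\sup_w\{F+\mathcal S_\tau\}$. Hence $\mathcal G(W^\tau,F)$ converges exponentially to $\sup_w\{F+\mathcal S_\tau\}$, for every continuous $F$.

*Step 3: letting $\tau$ vary.* Put $d_\tau=|t_2-\tau|$. The covariances of $W$ and $W^\tau$ differ by $N\Delta$, where
$$|\Delta(\sigma,\sigma')|\le\tfrac12C_1\,\big(d_\tau(\sigma)+d_\tau(\sigma')\big).$$
By Lemma 4 we may enlarge $C_1$ so that also $\mathcal S_\tau\le\mathcal S_{\tau'}+C_1|\tau-\tau'|$ on $\mathcal W_k$.

Interpolate from $W^\tau$ at $s=0$ to $W$ at $s=1$. The right side of (11) is at most $C_1\mathbb E\langle d_\tau\rangle_s$ in absolute value. So the pressure is non-increasing in $s$ if we use $F-(1+s)C_1d_\tau$, and non-decreasing if we use $F-(1-s)C_1d_\tau$. This gives
$$\mathcal G(W,F-2C_1d_\tau)\le\mathcal G(W^\tau,F-C_1d_\tau)\le\mathcal G(W,F). \tag{14}$$

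Let $\tau$ range over a finite $\varepsilon$-net of $[-\Gamma,\Gamma]$. Then $\sum_\tau e^{-2C_1Nd_\tau}\ge e^{-2C_1N\varepsilon}$ for every configuration. By Gaussian concentration each log-partition function has variance $O(N)$, uniformly in the dataset. The maximum over the net can therefore be exchanged with $\mathbb E_W$ at a cost $o(1)$ in the pressure, and
$$\mathcal G(W,F)\le\max_\tau\mathcal G(W,F-2C_1d_\tau)+2C_1\varepsilon+o(1).$$

By (14), $\mathcal G(W,F)$ is within $2C_1\varepsilon+o(1)$ of $\max_\tau\mathcal G(W^\tau,F-C_1d_\tau)$. By Step 2, this maximum converges exponentially to
$$\max_\tau\sup_w\{F(w)+\mathcal S_\tau(w)-C_1|t_2-\tau|\}.$$
By the choice of $C_1$, this number is at most $\sup_w\{F+\mathcal S_{t_2}\}$ and at least that supremum minus $2C_1\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.4 Conclusion of the proof

*Proof of Theorem 1.* Fix $k$, and let $S$ range over the sets of $k$ classes that contain class $1$. Work on the event of Lemma 2.

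By (6), all but the $k-1$ largest overlaps in $\mathcal L(\sigma)$ satisfy $n_\mu^2\le C_0/k$. Their $P$-th powers thus sum to at most $C_0^{P/2}k^{1-P/2}$. Classes outside $\mathcal L(\sigma)$ have $|n_\mu|\le T/\sqrt N$. Since $P$ is even,
$$\Big|\sum_{\mu\in\mathcal L(\sigma)}n_\mu^P-\max_S\sum_{\mu\in S}n_\mu^P\Big|\le C_0^{P/2}k^{1-P/2}+o(1).$$

By Lemma 1, $-\mathbb E\mathcal H=\frac12Nu\,U(t)+o(N)$. Define
$$F_S=hm+\frac\beta2\sum_{\mu\in S}n_\mu^P+\frac{\beta u}2U(t),\qquad\mathcal Z_S=\sum_\sigma\exp\Big(\beta\sum_{\mu\notin S}X_\mu+NF_S\Big).$$
By (10), $\sum_{\mu\in S}X_\mu=o(1)$. There are at most $K^k=e^{o(N)}$ sets $S$. Hence (7) yields
$$\Big|\frac1N\ln\mathcal Z_N-\max_S\frac1N\ln\mathcal Z_S\Big|\le\frac\beta2C_0^{P/2}k^{1-P/2}+o(1). \tag{15}$$

For each $S$, condition on its classes and apply Lemma 3 with $f=NF_S$. Then apply Lemma 5. For large $N$ this gives
$$\mathbb P\big(|N^{-1}\ln\mathcal Z_S-\mathcal A^{(k)}|>\varepsilon\big)\le e^{-\delta\sqrt N},\qquad\delta=\delta(k,\varepsilon)>0.$$
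The bound remains summable after a union over the polynomially many sets $S$. By (15) and the Borel–Cantelli lemma, almost surely every limit point of $N^{-1}\ln\mathcal Z_N$ lies within $\frac\beta2C_0^{P/2}k^{1-P/2}$ of $\mathcal A^{(k)}$, for every $k$.

The sequence $\mathcal A^{(k)}$ is non-decreasing, by Lemma 5 and $n_{k+1}^P\ge0$. This proves almost sure convergence and the error bound. Finally, $|\ln\mathcal Z_N|\le CKN$ always, while the exceptional probabilities decay faster than any power of $N$. So the expectations converge too. ∎

## B. Evaluation of the moments of the synaptic noise

*Proof of Lemma 1.* We expand moments as sums, over partitions of the indices, of products of cumulants. Parts of size one vanish because $\mathbb E\phi_0=0$. Assumption 1(a) gives two counting rules.

- A partition with $l$ parts contributes at most $(\Gamma N)^l$, in absolute value, to the sum over sites.
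- The terms in which two indices from different parts occupy the same site contribute $O(N^{l-1})$. There are $N$ choices for that site, and each of the two parts then contributes at most $\Gamma$.

Distinctness constraints between different parts can therefore be dropped at a cost $O(N^{l-1})$.

In $N^{P/2}\mathbb EY_\mu$ all sites are distinct, so only admissible partitions contribute. One with $l$ parts gives $N^l\prod_It_{|I|}+O(N^{l-1})$. Keeping those with $l=\nu$ proves the statement on the mean.

In $N^P\mathbb E[Y_\mu(\sigma)Y_\mu(\sigma')]$ there are two groups of $P$ indices, and distinctness is imposed only inside each group. The partitions in which no part meets both groups add up exactly to the product of the means. Among the others, those that are not pairings have at most $P-1$ parts and contribute $O(N^{P-1})$.

A remaining pairing has $i\le P/2-1$ pairs inside each group and $P-2i$ pairs across the groups. It contributes
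$$N^P\,t_2(\sigma)^i\,t_2(\sigma')^i\,R(\sigma,\sigma')^{P-2i}+O(N^{P-1}).$$
The number of such pairings is
$$\Big(\frac{P!}{(P-2i)!\,2^i\,i!}\Big)^2(P-2i)!=P!\,D_i .\qquad∎$$

## C. Proofs of Theorem 2 and of the corollaries

**Lemma 6.** If $\nu\ge1$, then $\liminf_N\max_\sigma U(t(\sigma))>0$.

*Proof.* Let $f_j=|B|t_j$, computed on a cube $B$. Take $B$ so large that $f_j\not\equiv0$ for every active $j$. The $f_j$ are homogeneous multilinear polynomials of different degrees, so they are centred and orthogonal under the uniform measure.

Draw the spins of each block independently, with density $1+\varepsilon\sum_jf_j$ with respect to the uniform measure, where $\varepsilon>0$ is small. Draw the uncovered spins uniformly. Every non-constant monomial within a block has mean $O(\varepsilon)$. Tuples meeting several blocks thus contribute $O(\varepsilon^2)$ to $\mathbb Et_j$, by Assumption 1(a). Hence
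$$\mathbb Et_j=\varepsilon\|f_j\|_2^2/|B|+O(\varepsilon^2)+o(1).$$

Changing one block changes $t_j$ by $O(1/N)$, so $\operatorname{Var}t_j=O(1/N)$ by the Efron–Stein inequality. For small fixed $\varepsilon$ and large $N$, some configuration therefore has $t_j\ge\delta$ for all active $j$. This suffices, because $U$ is a non-zero polynomial in the active $t_j$ with non-negative coefficients. ∎

*Proof of Theorem 2.* (i) If $K=O(N^b)$, Lemmas 1 and 2 give $\max|\mathcal H|\le CN$ with probability at least $1-2e^{-N}$. Since $|\mathcal H|\le CKN$ always, $\mathcal A_N$ is bounded.

Conversely, pass to a subsequence on which $K/N^b\to\infty$. For the plain rule with $\nu\ge1$, keeping one deterministic configuration in $\mathcal Z_N$ gives
$$\mathcal A_N\ge\frac{\beta K}{2N^b}\Big(\max_\sigma U(t(\sigma))-\frac CN\Big)-|h| ,$$
which diverges by Lemma 6.

In the remaining cases $b=P-1$, and $\mathcal H$ is a sum of $K$ independent centred terms. By Jensen's inequality $\mathcal A_N$ is non-decreasing in $K$. It therefore suffices to show that the limit $\mathcal A$ of Theorem 1 diverges as $\gamma\to\infty$.

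Write $W$ as the sum of a process $W_0$ with covariance $\frac12N\beta^2\gamma R^P$ and an independent centred process. Lemma 5 and Jensen's inequality give
$$\mathcal A\ge\limsup_NN^{-1}\mathbb E\max_\sigma W_0(\sigma)-|h|.$$
For independent uniform $\sigma,\sigma'$, Hoeffding's inequality gives $\mathbb P(|R(\sigma,\sigma')|>1/4)\le2e^{-N/(32\bar c^2)}$. Also $R(\sigma,\sigma)$ has mean $1$ and variance $O(1/N)$. Random sampling thus produces $e^{\delta N}$ configurations with self-overlaps at least $1/2$ and mutual overlaps at most $1/4$ in absolute value. By Sudakov's minoration, $\mathbb E\max W_0\ge\delta'\beta\sqrt\gamma\,N$ with $\delta'>0$ independent of $\gamma$. This proves (i).

(ii) Lemma 1 gives $-2\mathbb E\mathcal H=KN^{1-b}[U(t)+O(1/N)]$. On the event of Lemma 2,
$$\max_\sigma|\mathcal H-\mathbb E\mathcal H|\le CN\big(1+\sqrt{K/N^b}\big)=o(KN^{1-b}).$$
The statement on the Gibbs measure follows because $KN^{1-b}\gg N$, while the entropy and the field term are $O(N)$. ∎

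*Proof of Corollary 1.* If $\alpha=0$, then $u=0$ and $g_\tau=0$. If the pixels are uncorrelated, then $t_2(\sigma)\equiv0$, so the infimum over $\lambda$ in (4) is $-\infty$ unless $t_2=0$. In both cases we may replace $\mathcal P_{t_2}$ by $\mathcal P_0$ and $g_{t_2}(1+t_2)$ by $g_0(1)$.

Insert $n^P=\sup_{\bar n}\{P\bar n^{P-1}n-(P-1)\bar n^P\}$ and take the supremum over $w$ first. Since $\Phi_0$ is convex, Legendre duality gives
$$\mathcal A^{(k)}=\sup_{\bar n}\Big\{\Phi_0(\bar\lambda)+\frac12g_0(1)-\frac\beta2(P-1)\sum_\mu\bar n_\mu^P\Big\},$$
where $\bar\lambda=\big(h,(\tfrac{\beta P}2\bar n_\mu^{P-1})_{\mu\le k},0\big)$. At this value the lattice interactions are absent, and the Gaussian fields are independent across sites or zero. The recursion (3) therefore factorizes over the sites, which yields (5). ∎

*Proof of Corollary 2.* (i) By Lemmas 1 and 2, with probability tending to one,
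$$\max_\sigma\Big|\frac{\mathcal H}N+\frac12\sum_{\mu\in\mathcal L(\sigma)}n_\mu^P\Big|\le C(\alpha_0+\sqrt{\alpha_0})+o(1).$$
If $\max_\mu|n_\mu|<\varepsilon$, the sum is at most $C_0\varepsilon^{P-2}$. For $\sigma=\operatorname{sign}\phi^1$ it is at least $(\mathbb E|\phi_0|)^P-o(1)$, by Assumption 1(b). Hence
$$\frac1N\ln(1-\Omega_\varepsilon)\le\ln2-\frac\beta2(\mathbb E|\phi_0|)^P+C\beta\big(\varepsilon^{P-2}+\alpha_0+\sqrt{\alpha_0}\big)+o(1).$$
The right side is bounded above by a negative constant when $\varepsilon$ and $\alpha_0$ are small and $N$ is large.

(ii) Here $U=(P-1)!!\,t_2^{P/2}$ and $|t_2(\sigma)|\le t_2(\mathbf 1)$, where $\mathbf 1$ is the constant configuration. By Theorem 2(ii), for every $\varepsilon'>0$ the Gibbs measure concentrates on configurations with $|t_2(\sigma)|\ge t_2(\mathbf 1)-\varepsilon'$. With $s=\operatorname{sign}t_2(\sigma)$, this condition reads
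$$\frac1N\sum_{x\ne y}c(x-y)(1-s\,\sigma_x\sigma_y)\le\varepsilon' .$$
All terms are non-negative, so at most $C\varepsilon'N$ nearest-neighbour bonds have $\sigma_x\sigma_y\ne s$. On a block containing no such bond, $\sigma_x=\pm s^{|x|_1}$ with a common sign. Therefore
$$|n_\mu|\le\frac1N\sum_{\text{blocks }B'}\Big|\sum_{x\in B'}s^{|x|_1}\phi_x^\mu\Big|+C|B|\varepsilon'+o(1).$$
For each fixed $s$, the first term has mean at most $(\bar c/|B|)^{1/2}$. By Assumption 1(b) and a union bound, with probability tending to one it is within $o(1)$ of its mean for all $\mu\le K$ and both values of $s$. Taking $B$ large and then $\varepsilon'$ small gives $\max_\mu|n_\mu|<\varepsilon$. ∎
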